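# Sensitivity of the value function to uniform perturbations for optimization problems with variational inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimization problems with a variational inequality constraint over a closed convex set $\Omega$, with $C^1$ data and a compact convex abstract constraint. We estimate the optimal value under perturbations that are small only in the uniform norm, such as barrier smoothing and approximation of $\Omega$. For every $\Omega$, the change in value is bounded on both sides by a convexified form of the coderivative (CD) multipliers, provided that no optimal solution has a nonzero abnormal multiplier of this kind. For complementarity constraints the convexification changes nothing. For $C^2$-cone reducible $\Omega$, the deviation from the unperturbed value is bounded by the CD multipliers themselves, provided that the abnormal ones vanish. In general the convexification cannot be omitted. We construct a problem with affine data, a strongly monotone variational inequality, and no nonzero abnormal CD multiplier that becomes infeasible under arbitrarily small Hausdorff perturbations of $\Omega\subset R^8$.

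**Key words.** sensitivity analysis, variational inequality constraints, value functions, coderivatives, uniform perturbations, smoothing, bilevel programming problems

**AMS subject classifications.** 49K40, 49J53, 90C31, 90C33

## 1. Introduction

We study the following optimization problem with variational inequality constraints in the variable $z=(x,y)\in R^{n+m}$:

$$
\text{(OPVIC)}\qquad \text{minimize } f(z)\quad\text{subject to}\quad \Psi(z)\le0,\quad H(z)=0,\quad z\in C,\quad 0\in F(z)+N_\Omega(y).
$$

The following assumptions are in force throughout.

**(BA)** The functions $f,\Psi,H,F$ are $C^1$, with values in $R,R^d,R^l,R^m$. The set $C$ is compact and convex, $\Omega\subset R^m$ is closed and convex, and the problem is feasible.

Lucet and Ye [14] estimated the subdifferentials of the value function of (OPVIC) by coderivative (CD) multipliers, now often called M-multipliers. They allowed Lipschitz data and a closed set $C$. When all abnormal CD multipliers vanish, the value is Lipschitz in the right-hand sides, and the normal CD multipliers bound its slopes. These estimates were developed further by Hu and Ralph [12] and by Guo, Lin, Ye, and Zhang [11]. See Mao and Ye [16] for recent directional results.

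Many perturbations met in practice are of a different kind. One replaces $N_\Omega$ by the gradient of a barrier, $\Omega$ by a polytope, or $F$ by a fitted model. The error is then small in the uniform norm, while its derivative need not be small or even exist. Do the CD multipliers of the original problem still measure the cost of the error?

A lower bound for the perturbed value is easy, since each perturbed feasible point is feasible for some small constant right-hand side. An upper bound requires a feasible point. The absence of abnormal CD multipliers gives metric regularity, which is stable under perturbations with a small Lipschitz constant. Uniform perturbations call for a fixed point argument.

Such arguments are classical for convexified derivatives; see Warga [21] and, for equations with surjective generalized Jacobians, [1]. For complementarity constraints they lead to the larger set of C multipliers. Bressan [4] showed that fixed point methods and limiting normal methods cannot be combined for arbitrary closed sets. Earlier results for equilibrium constraints use additional structure. The smoothing method of [10] assumes strong monotonicity, and the stability theorem of [13] concerns $C^1$ perturbations under a Clarke-type rank condition. For square systems, metric regularity implies strong regularity when $\Omega$ is polyhedral [9] or $C^2$-cone reducible [15]. Ma and Sun [15] also show that this implication fails for general $\Omega$.

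Write $V(\omega)$ for the value under a continuous perturbation $\omega$, and $\Sigma$ for the solution set of (OPVIC). Our main results concern the estimate

$$
|V(\omega)-V(0)|\le\kappa\|\omega\|\qquad\text{for all small }\omega. \tag{1}
$$

1. For every closed convex $\Omega$ we define *convexified CD multipliers*. They lie between the CD and the C multipliers, and equal the former when $\Omega=R^m_+$. If the abnormal ones vanish on $\Sigma$, then (1) holds, with first order upper and lower bounds given by the normal ones (Theorem 3.5).

2. Suppose that $\Omega$ has quadratic curvature at some solution, as every $C^2$-cone reducible set does. If the abnormal CD multipliers vanish on $\Sigma$, then (1) holds for every $\kappa$ exceeding the largest norm of a normal CD multiplier (Theorem 3.7).

3. For general $\Omega$, the absence of nonzero abnormal CD multipliers does not even guarantee that the perturbed problems are feasible (Theorem 4.2).

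The first two results assume neither monotonicity of $F$ nor uniqueness of the solution of the variational inequality.

Several of our tools come from elsewhere. Convexification in one variable only is familiar from the refined Euler–Lagrange inclusion [17] and from Cesari's property (Q) [6]. Lemma 3.2 adapts the proximal proof of weak monotonicity [8] and the transportation formula for monotone operators [5]. The idea of using a map with only indefinite folds in section 4 comes from singularity theory [19].

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the uniform norm, and $B$ for the closed unit ball. The projection onto a closed convex set $S$ is $P_S$, and $K^\circ$ is the polar of a cone $K$. A *Kakutani map* is an upper semicontinuous map with nonempty compact convex values.

## 2. Preliminaries

We use the limiting normal cone $N_S$ and the coderivative $D^*$ as in [18], and Clarke's generalized Jacobian $\partial_C$ as in [7]. Let

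$$
\Gamma:=\operatorname{gph}N_\Omega,\qquad \Theta(u):=(P_\Omega(u),\,u-P_\Omega(u)).
$$

The map $\Theta$ is a Lipschitz bijection of $R^m$ onto $\Gamma$, with inverse $(y,\nu)\mapsto y+\nu$.

Put $k:=d+l+2m$ and $\mathcal X:=C\times\varrho B$, where $\varrho:=1+\max_C|y-F(z)|$. A *perturbation* is a continuous map $\omega=(p,q,r,e):\mathcal X\to R^k$. Let $V(\omega)$ be the value of

$$
\begin{aligned}
\mathrm{GP}(\omega)\qquad \text{minimize }\ & f(z)\quad\text{over }(z,u)\in\mathcal X\\
\text{subject to }\ &\Psi(z)\le p(z,u),\qquad H(z)=q(z,u),\\
&F(z)+u-y=r(z,u),\qquad y-P_\Omega(u)=e(z,u),
\end{aligned}
$$

with $\inf\emptyset=+\infty$. Vectors $a\in R^k$ are identified with constant perturbations.

This format includes changes in the variational inequality itself. Let $T$ be maximal monotone, and take

$$
e(u)=(I+T)^{-1}(u)-P_\Omega(u). \tag{2}
$$

If $r$ depends only on $z$ and $\|r\|\le1$, then eliminating $u$ from the last two constraints gives $r(z)\in F(z)+T(y)$. In particular, $\mathrm{GP}(0)$ is (OPVIC).

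Fix a feasible point $\bar z$, and put $\bar u:=\bar y-F(\bar z)$ and $N:=N_\Gamma(\Theta(\bar u))$. For $c>0$, let

$$
N[\theta,c]:=\{\xi':(\xi',\theta')\in N\text{ for some }\theta'\text{ with }|\theta'-\theta|\le c\}.
$$

Define three closed cones by

$$
\begin{aligned}
N^h&:=\{(\xi,\theta):\xi\in\operatorname{cl\,co}N[\theta,c]\text{ for all }c>0\},\\
N^c&:=\{\zeta:0\in\partial_C\Theta(\bar u)^\top\zeta\},\\
\overline N&:=N^h\cap N^c.
\end{aligned}
$$

All three contain $N$. For $N^c$, note that a regular normal $\zeta$ to $\Gamma$ at $\Theta(u)$ makes $0$ a regular subgradient of $-\langle\zeta,\Theta\rangle$ at $u$, and pass to the limit.

We write vectors of $R^k$ in the form $\mu=(\gamma,\beta,\eta,\xi+\eta)$ and set

$$
\zeta_\mu:=(\xi,-\eta),\qquad L_\mu(z):=\langle\gamma,\Psi(z)\rangle+\langle\beta,H(z)\rangle+\langle\eta,F(z)\rangle+\langle\xi,y\rangle .
$$

**Definition 2.1.** For a closed cone $\mathcal N\supset N$ and $\lambda\ge0$, let $M^\lambda_{\mathcal N}(\bar z)$ consist of all $\mu$ such that

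$$
0\in\lambda\nabla f(\bar z)+\nabla L_\mu(\bar z)+N_C(\bar z),\qquad \gamma\in N_{R^d_-}(\Psi(\bar z)),\qquad \zeta_\mu\in\mathcal N .
$$

The choice $\mathcal N=N$ gives the *CD multipliers* $M^\lambda(\bar z)$. The choice $\mathcal N=\overline N$ gives the *convexified CD multipliers* $\overline M^\lambda(\bar z)$. Their unions over $\bar z\in\Sigma$ are $M^\lambda(\Sigma)$ and $\overline M^\lambda(\Sigma)$. Multipliers are *normal* if $\lambda=1$ and *abnormal* if $\lambda=0$.

Since $\zeta_\mu\in N$ means $\xi\in D^*N_\Omega(\bar y,-F(\bar z))(\eta)$, the CD multipliers are those of [14], except that we also record $\xi$. Thus our condition $M^0(\bar z)=\{0\}$ includes $\xi=0$. It agrees with the condition in [14] when $C$ does not constrain $y$ near $\bar z$.

For $\Omega=R^m_+$, the cone $N^c$ gives the C multipliers of [14]. In general, $\zeta_\mu\in N^c$ means that $\eta=W(\xi+\eta)$ for some $W\in\partial_CP_\Omega(\bar u)$. Such a matrix is symmetric with spectrum in $[0,1]$, so convexified multipliers still satisfy $\langle\xi,\eta\rangle\ge0$.

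The next result is known. Take $(z,\Theta(u))\in C\times\Gamma$ as the variable, and apply [14, Proposition 3.1 and Theorem 3.5] and [18, Theorem 9.13].

**Proposition 2.2.** *If $M^0(\Sigma)=\{0\}$, then $M^1(\bar z)\ne\emptyset$ for each $\bar z\in\Sigma$, and $M^1(\Sigma)$ is compact. The restriction of $V$ to $R^k$ is Lipschitz near $0$ with any constant larger than $\max\{|\mu|:\mu\in M^1(\Sigma)\}$.*

We shall also need limits of rescalings of $\Theta$.

**Lemma 2.3.** *Let $u_j\to\bar u$ and $0<\delta_j\to0$. A subsequence of*

$$
\Theta_j(u):=\delta_j^{-1}\big(\Theta(u_j+\delta_ju)-\Theta(u_j)\big)
$$

*converges locally uniformly to a map $\Theta_\infty$, called a blow-up at $\bar u$. Its range $\Gamma_\infty$ is the graph of a maximal monotone operator $T_\infty$ with $0\in T_\infty(0)$, and its inverse is $(y,\nu)\mapsto y+\nu$. Moreover,*

(i) $N_{\Gamma_\infty}(v)\subset N$ *for all* $v\in\Gamma_\infty$;

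(ii) $\Theta_\infty(u+h)-\Theta_\infty(u)\in\partial_C\Theta(\bar u)h$ *for all* $u,h$.

*Proof.* The first components of the $\Theta_j$ are firmly nonexpansive and vanish at $0$. The Arzelà–Ascoli theorem and Minty's theorem give the first assertions.

The sets $(\Gamma-\Theta(u_j))/\delta_j$ converge to $\Gamma_\infty$. By [18, Exercise 6.18], each normal to $\Gamma_\infty$ is a limit of normals to $\Gamma$ at points tending to $\Theta(\bar u)$. This gives (i). Part (ii) follows from the mean value theorem [7, Proposition 2.6.5] and the upper semicontinuity of $\partial_C\Theta$. ∎

## 3. Main results

A linear function that is not normal to a set can be increased on that set. For a fixed point argument, the improving points must depend on the linear function through a Kakutani map.

**Definition 3.1.** A closed cone $\mathcal N\subset R^{2m}$ *guides* $\Theta_\infty$ if, for every compact set $Z$ disjoint from $\mathcal N$ and every $A>0$, there is a Kakutani map $U:R^{2m}\rightrightarrows R^m$ such that all $u\in U(\zeta)$ satisfy

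$$
\langle\zeta,\Theta_\infty(u)\rangle\ge0\quad(\zeta\in R^{2m}),\qquad \langle\zeta,\Theta_\infty(u)\rangle\ge A\quad(\zeta\in Z).
$$

**Lemma 3.2.** *The cone $\overline N$ guides every blow-up at $\bar u$.*

*Proof.* Fix $Z$ and $A$, and write $\zeta=(\xi,\theta)$. In Steps 1–4 we assume that $Z\cap N^h=\emptyset$.

*Step 1. A direction for $y$.* Let $\zeta_0\in Z$. By separation there are $c_0>0$ and $h_0\in B$ such that $\langle\xi_0-\xi',h_0\rangle\ge3c_0$ for all $\xi'\in N[\theta_0,2c_0]$. If $|\zeta-\zeta_0|<c_0$, then $\langle\xi-\xi',h_0\rangle\ge2c_0$ for all $\xi'\in N[\theta,c_0]$.

A finite cover and a partition of unity now give a bounded open set $O\supset Z$, a number $c>0$, and a continuous map $h:O\to B$ with

$$
\langle\xi-\xi',h(\zeta)\rangle\ge2c\qquad(\zeta\in O,\ \xi'\in N[\theta,c]). \tag{3}
$$

Let $b$ bound $|\xi-\theta|$ on $O$. Put $\rho:=1+b^2/(2c^2)$ and $\tau:=4A/c^2$.

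*Step 2. A move with $y=0$.* The values of $T_\infty$ are closed and convex. Let $\nu_0=\nu_0(\zeta)$ be the projection of $\tau\theta$ onto $T_\infty(0)$. Then

$$
\langle\theta,\nu_0\rangle\ge\frac{|\nu_0|^2}{\tau},\qquad \langle\theta,\nu-\nu_0\rangle\le\frac{|\nu_0|}{\tau}|\nu-\nu_0|\quad(\nu\in T_\infty(0)). \tag{4}
$$

In particular, $\langle\theta,\nu_0\rangle\ge A$ if $|\nu_0|\ge\tau c/2$.

Let $O':=\{\zeta\in O:|\nu_0|<\tau c\}$. Choose a continuous function $\sigma\ge0$ with compact support in $O'$ that equals $2A/c$ on $\{\zeta\in Z:|\nu_0|\le\tau c/2\}$.

*Step 3. A move along the ray.* Fix $\zeta\in O'$. For $s\ge0$ define

$$
\begin{aligned}
E(s)&:=\{\nu\in T_\infty(sh):\ s\langle\xi,h\rangle+\langle\theta,\nu-\nu_0\rangle\ge c(s+|\nu-\nu_0|)\},\\
\ell(s,\nu)&:=\max\{s+\langle h,\nu-\nu_0\rangle,\ |\nu-\nu_0|/\rho\},\\
S(\zeta)&:=\{(sh,\nu):\ s\ge0,\ \nu\in E(s),\ \ell(s,\nu)=\sigma\}.
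\end{aligned}
$$

Each $E(s)$ is closed and convex, and $E(0)=\{\nu_0\}$ by (4). Together with monotonicity, this gives

$$
\langle h,\nu-\nu_0\rangle\ge0\qquad(\nu\in E(s)). \tag{5}
$$

We claim that $S(\zeta)\ne\emptyset$. Suppose otherwise. The set of pairs $(s,\nu)$ with $\nu\in E(s)$ and $\ell(s,\nu)\le\sigma$ is compact by (5), and it contains $(0,\nu_0)$. Let $s^*$ be the largest $s$ occurring in it.

The convex set $E(s^*)$ contains a point where $\ell<\sigma$ and none where $\ell=\sigma$. Hence $\ell<\sigma$ on all of $E(s^*)$, and this set is compact. Choose $\varepsilon>0$ so that $\ell<\sigma$ on

$$
\Pi:=[s^*,s^*+\varepsilon]\times(E(s^*)+\varepsilon B).
$$

For $i=1,2,\dots$, maximize

$$
\langle\xi,y\rangle+\langle\theta,\nu-\nu_0\rangle-c(s+|\nu-\nu_0|)-i|y-sh|^2
$$

subject to $(y,\nu)\in\Gamma_\infty$ and $(s,\nu)\in\Pi$. The maximum is attained and is nonnegative. The maximizers are bounded, and each of their cluster points satisfies $y=sh$ and $\nu\in E(s)$. By the choice of $s^*$, it also satisfies $s=s^*$.

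For large $i$, therefore, the maximizer has $s<s^*+\varepsilon$, and $\nu$ is interior to $E(s^*)+\varepsilon B$. Optimality in $(y,\nu)$ and Lemma 2.3(i) give

$$
\xi':=\xi-2i(y-sh)\in N[\theta,c].
$$

Optimality in $s$ gives $2i\langle y-sh,h\rangle\le c$. This contradicts (3) and proves the claim.

*Step 4. Convex combinations.* When $\sigma=0$ we have $S(\zeta)=\{(0,\nu_0)\}$. Use the same formula outside $O'$. Then $S$ is upper semicontinuous with nonempty compact values, so

$$
U(\zeta):=\operatorname{co}\{y+\nu:(y,\nu)\in S(\zeta)\}
$$

is a Kakutani map. We show that

$$
\langle\zeta,\Theta_\infty(u)\rangle\ge\langle\theta,\nu_0\rangle+c\sigma/2\qquad(u\in U(\zeta)). \tag{6}
$$

This is clear if $\sigma=0$. Otherwise write $u=y+\nu$, where $(y,\nu)=\sum_i\pi_i(s_ih,\nu_i)$ is a convex combination of points of $S(\zeta)$. Put $t_i:=\langle h,\nu_i-\nu_0\rangle$, so that $s_i,t_i\in[0,\sigma]$.

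Let $\pi$ be the total weight of the indices with $s_i+t_i<\sigma$. For these indices, $|\nu_i-\nu_0|=\rho\sigma$. For the others, $s_i+|\nu_i-\nu_0|\ge\sigma$. The definition of $E$ therefore gives

$$
\langle\zeta,(y,\nu)\rangle\ge\langle\theta,\nu_0\rangle+c\sigma(1-\pi+\rho\pi).
$$

Write $\Theta_\infty(u)=(y+w,\nu-w)$. Averaging the monotonicity inequalities between this point and the points $(s_ih,\nu_i)$, we obtain

$$
|w|^2\le\sum_i\pi_i\langle y-s_ih,\nu-\nu_i\rangle=\sum_{i<i'}\pi_i\pi_{i'}(s_i-s_{i'})(t_i-t_{i'})\le\pi\sigma^2 .
$$

The last inequality holds because a pair with $s_i+t_i=s_{i'}+t_{i'}=\sigma$ contributes a nonpositive term. Hence

$$
\langle\zeta,\Theta_\infty(u)\rangle\ge\langle\theta,\nu_0\rangle+\sigma\Big(c+\frac{b^2\pi}{2c}-b\sqrt\pi\Big),
$$

which implies (6). By Step 2, $U$ has the required properties.

*Step 5. The general case.* Now assume only that $Z\cap\overline N=\emptyset$. Let $g(\zeta)$ be the element of least norm in $\partial_C\Theta(\bar u)^\top\zeta$. The map $g$ is continuous and vanishes exactly on $N^c$. By Lemma 2.3(ii),

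$$
\langle\zeta,\Theta_\infty(u+tg(\zeta))-\Theta_\infty(u)\rangle\ge t|g(\zeta)|^2\qquad(t\ge0).
$$

For small $c'>0$, the compact set $Z_1:=\{\zeta\in Z:|g(\zeta)|\le c'\}$ is disjoint from $N^h$. Construct $U$ for $Z_1$ as above. Then $U+(A/c'^2)g$ works for $Z$. ∎

The convexification is unnecessary when $\Omega$ has *quadratic curvature* at $\bar z$ in the following sense.

**(QC)** There are a closed convex cone $K$ and a symmetric positive semidefinite matrix $Q$ such that, for all $h$, the directional derivative of $P_\Omega$ at $\bar u$ exists and equals

$$
P_\Omega'(\bar u;h)=\operatorname*{argmin}_{w\in K}\{|w-h|^2+\langle w,Qw\rangle\}.
$$

Condition (QC) holds when $\Omega$ is $C^2$-cone reducible at $\bar y$; see [2, Theorem 7.2] and [3, section 3.4.4]. This covers polyhedra, second order cones, semidefinite cones, and convex sets given by $C^2$ inequalities with linearly independent active gradients. It also holds for arbitrary $\Omega$ when $F(\bar z)=0$, with $Q=0$ and $K$ the tangent cone [22].

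**Lemma 3.3.** *Under* (QC), *the cone $N$ guides the blow-up obtained with $u_j\equiv\bar u$.*

*Proof.* In this case

$$
\Gamma_\infty=\{(w,Qw+\nu):\nu\in N_K(w)\}.
$$

Given $\zeta=(\xi,\theta)$, put $\nu_0:=P_{K^\circ}(\theta)$, $K_0:=K\cap\nu_0^\perp$, and $\theta':=\theta-\nu_0\in K_0$.

We first show that $(\xi',\theta')\in N$ whenever $\xi'+Q\theta'\in K_0^\circ$. For $\nu\in N_K(w)$,

$$
\langle(\xi',\theta'),(w,Qw+\nu-\nu_0)\rangle=\langle\xi'+Q\theta',w\rangle+\langle\theta',\nu\rangle .
$$

The second term is nonpositive. As $(w,\nu)\to(0,\nu_0)$, the cluster points of $w/|w|$ lie in $K_0$, so the first term is at most $o(|w|)$. Thus $(\xi',\theta')$ is a regular normal to $\Gamma_\infty$ at $(0,\nu_0)$, and Lemma 2.3(i) applies.

It follows that

$$
\chi(\zeta):=\big[\operatorname{dist}(\zeta,N)-(1+|Q|)|\nu_0|\big]^+\le\operatorname{dist}(\xi+Q\theta,K_0^\circ)=\max_{w\in K_0\cap B}\langle\xi+Q\theta,w\rangle .
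$$

For $\tau>0$, the sets

$$
U(\zeta):=\{\tau(w+Qw+\nu_0):\ w\in K_0\cap B,\ \langle\xi+Q\theta,w\rangle\ge\chi(\zeta)\}
$$

are therefore nonempty and convex. The map $U$ is locally bounded and has a closed graph. Its elements satisfy

$$
\langle\zeta,\Theta_\infty(u)\rangle\ge\tau(\chi(\zeta)+|\nu_0|^2).
$$

The function $\chi+|\nu_0|^2$ is continuous and is positive outside $N$. It remains to take $\tau$ large. ∎

We now construct feasible points of the perturbed problems. The fixed point argument takes place in the multiplier space.

**Proposition 3.4.** *Let $\bar z\in\Sigma$ and $a_j\to0$ in $R^k$. Let $(z_j,u_j)\to(\bar z,\bar u)$ be feasible for $\mathrm{GP}(a_j)$, and let $\|\omega_j\|\le\delta_j$, where $0<\delta_j\to0$. Suppose that $\Theta_j\to\Theta_\infty$, that a closed cone $\mathcal N\supset N$ guides $\Theta_\infty$, and that $M^0_{\mathcal N}(\bar z)=\{0\}$.*

*Then, along a subsequence, there are $\bar\mu\in M^1_{\mathcal N}(\bar z)$ and feasible points $(z_j',u_j')\to(\bar z,\bar u)$ of $\mathrm{GP}(a_j+\omega_j)$ such that*

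$$
f(z_j')-f(z_j)\le-\langle\bar\mu,\omega_j(z_j',u_j')\rangle+o(\delta_j).
$$

*Proof.* The set $M:=M^1_{\mathcal N}(\bar z)$ is nonempty by the Fritz John rule [14, Proposition 3.1]. It is compact because $M^0_{\mathcal N}(\bar z)=\{0\}$. Fix $\varepsilon>0$ and $A:=3+\max_M|\mu|$.

For $\mu$ in the unit ball $B$ of $R^k$, put

$$
\lambda:=1-|\mu|,\qquad g_\mu:=\big(-\lambda\nabla f(\bar z)-\nabla L_\mu(\bar z),\ \gamma\big).
$$

Let $Y:=C\times R^d_-$ and

$$
O:=\{\mu:\ |\mu|<1,\ \operatorname{dist}(\mu/\lambda,M)<\varepsilon\}.
$$

On the open set $O$, the number $\lambda$ is bounded away from zero. On the compact set $B\setminus O$ we have $\mu\notin M^\lambda_{\mathcal N}(\bar z)$. Hence there is $c>0$ with

$$
\operatorname{dist}\big(g_\mu,N_Y(\bar z,\Psi(\bar z))\big)+\operatorname{dist}(\zeta_\mu,\mathcal N)\ge3c\qquad(\mu\in B\setminus O). \tag{7}
$$

Take $U$ from Definition 3.1 for $A$ and

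$$
Z:=\{\zeta_\mu:\ \mu\in B,\ \operatorname{dist}(\zeta_\mu,\mathcal N)\ge c\}.
$$

Let $B'$ be a closed ball containing $U(\zeta_\mu)$ for all $\mu\in B$.

Define

$$
G(z,u):=(\Psi(z),\,H(z),\,F(z)+u-y,\,y-P_\Omega(u)).
$$

Then $\langle\mu,G(z,u)\rangle=L_\mu(z)-\langle\zeta_\mu,\Theta(u)\rangle$. Feasibility gives $G(z_j,u_j)-a_j=(s_j,0)$ with $s_j\in R^d_-$.

Put $\tau:=A/c^2$. For $(\mu,v)\in B\times B'$, set

$$
\begin{aligned}
(z,s)&:=P_Y\big((z_j,s_j)+\tau\delta_jg_\mu\big),\qquad u:=u_j+\delta_jv,\\
\mathcal R(\mu,v)&:=G(z,u)-a_j-\omega_j(z,u)-(s,0).
\end{aligned}
$$

For large $j$, the map $\mathcal R$ is well defined and continuous. With $\Delta:=(z,s)-(z_j,s_j)$, we have, uniformly in $(\mu,v)$,

$$
\begin{aligned}
\lambda(f(z)-f(z_j))+\langle\mu,\mathcal R\rangle={}&-\langle g_\mu,\Delta\rangle-\delta_j\langle\zeta_\mu,\Theta_\infty(v)\rangle\\
&-\langle\mu,\omega_j(z,u)\rangle+o(\delta_j).
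\end{aligned} \tag{8}
$$

The projection satisfies

$$
\langle g_\mu,\Delta\rangle\ge\frac{|\Delta|^2}{\tau\delta_j},\qquad g_\mu-\frac{\Delta}{\tau\delta_j}\in N_Y(z,s).
$$

Suppose that the first distance in (7) is at least $2c$. Outer semicontinuity of $N_Y$ then gives $|\Delta|\ge c\tau\delta_j$ for large $j$, uniformly in $\mu$. Thus $\langle g_\mu,\Delta\rangle\ge A\delta_j$. For every other $\mu\in B\setminus O$ we have $\zeta_\mu\in Z$.

Consequently, for large $j$ and $v\in U(\zeta_\mu)$,

$$
\lambda(f(z)-f(z_j))+\langle\mu,\mathcal R\rangle\le
\begin{cases}
-\langle\mu,\omega_j(z,u)\rangle+o(\delta_j),&\mu\in O,\\
-(A-2)\delta_j,&\mu\notin O.
\end{cases} \tag{9}
$$

By Kakutani's theorem, the map

$$
(\mu,v)\mapsto\{P_B(\mu+\mathcal R(\mu,v))\}\times U(\zeta_\mu)
$$

has a fixed point in $B\times B'$. At this point $\mathcal R\in N_B(\mu)$. If $|\mu|=1$, then $\lambda=0$ and $\langle\mu,\mathcal R\rangle\ge0$, contrary to (9). Hence $\mathcal R=0$, and $(z,u)$ is feasible for $\mathrm{GP}(a_j+\omega_j)$.

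For large $j$, either case of (9) yields some $\mu_j\in M$ with

$$
f(z)-f(z_j)\le-\langle\mu_j,\omega_j(z,u)\rangle+2\varepsilon\delta_j .
$$

For fixed $\varepsilon$, the point $(z,u)$ is within $O(\delta_j)$ of $(z_j,u_j)$. Let $\varepsilon\to0$ along a diagonal subsequence and use the compactness of $M$. ∎

The estimate for arbitrary convex sets follows.

**Theorem 3.5.** *Assume* (BA) *and $\overline M^0(\Sigma)=\{0\}$. Let $a_j\to0$ in $R^k$ and $\|\omega_j\|\to0$. Along a subsequence, there are solutions $\bar z^\pm\in\Sigma$, multipliers $\mu^\pm\in\overline M^1(\bar z^\pm)$, and points $w_j^\pm\to(\bar z^\pm,\bar u^\pm)$ in $\mathcal X$ such that*

$$
-\langle\mu^-,\omega_j(w_j^-)\rangle+o(\|\omega_j\|)\le V(a_j+\omega_j)-V(a_j)\le-\langle\mu^+,\omega_j(w_j^+)\rangle+o(\|\omega_j\|). \tag{10}
$$

*Consequently, there is a finite $\kappa$ such that*

$$
|V(a+\omega)-V(a)|\le\kappa\|\omega\|
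$$

*for all sufficiently small $a\in R^k$ and continuous $\omega$. Any $\kappa>\sup\{|\mu|:\mu\in\overline M^1(\Sigma)\}$ may be used.*

*Proof.* We may assume that $\delta_j:=\|\omega_j\|>0$. By Proposition 2.2, $V(a_j)\to V(0)$. Optimal solutions of $\mathrm{GP}(a_j)$ therefore have a subsequence converging to an optimal solution of $\mathrm{GP}(0)$. Lemmas 2.3 and 3.2 and Proposition 3.4 give the upper estimate.

Along this subsequence, $\mathrm{GP}(a_j+\omega_j)$ has optimal solutions $w_j^-$. By the upper estimate, a further subsequence converges to an optimal solution of $\mathrm{GP}(0)$. The point $w_j^-$ is feasible for the constant perturbation $a_j+\omega_j(w_j^-)$. Apply Proposition 3.4 from these points, with the constant increments $-\omega_j(w_j^-)$. This gives the lower estimate.

A sequence violating either of the last two assertions would contradict (10). ∎

Since the base parameter may move in (10), uniform perturbations reduce to right-hand side perturbations to first order.

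**Corollary 3.6.** *In Theorem 3.5, suppose that $\Sigma=\{\bar z\}$. If $t_j\downarrow0$ and $\|\omega_j-\omega\|\to0$, then*

$$
V(t_j\omega_j)=V\big(t_j\omega(\bar z,\bar u)\big)+o(t_j).
$$

*Thus $V$ is Hadamard directionally differentiable at $0$ on the space of continuous perturbations whenever its restriction to $R^k$ is directionally differentiable at $0$.*

*Proof.* Apply (10) to an arbitrary subsequence, with $a_j=t_j\omega(\bar z,\bar u)$ and increments $t_j\omega_j-a_j$. These increments have norm $O(t_j)$, and their values at $w_j^\pm$ are $o(t_j)$. ∎

Under (QC), the original multipliers suffice.

**Theorem 3.7.** *Assume* (BA), $M^0(\Sigma)=\{0\}$, *and* (QC) *at some $\bar z\in\Sigma$. Then* (1) *holds for every*

$$
\kappa>\max\{|\mu|:\mu\in M^1(\Sigma)\}.
$$

*Moreover, the upper estimate in* (10) *holds for $a_j\equiv0$, with $\bar z^+=\bar z$ and $\mu^+\in M^1(\bar z)$.*

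*Proof.* The upper estimates follow from Lemma 3.3 and Proposition 3.4 with $(z_j,u_j)\equiv(\bar z,\bar u)$. For the lower estimate, use $V(\omega)\ge\inf_{w\in\mathcal X}V(\omega(w))$ and Proposition 2.2. ∎

## 4. Necessity of the convexification

We show that (QC) cannot be deleted from Theorem 3.7. The example rests on a partial gradient that is metrically regular, but whose only zero can be removed by a small perturbation. Auxiliary notation in this section is independent of that in section 3.

**Lemma 4.1.** *There are $C^1$ functions $h_\delta$, $\delta\ge0$, of $w=(v,t)\in R^3\times R^4$ with the following properties, where $\Phi:=\nabla_vh_0$.*

(a) *The gradients $\nabla h_\delta$ have a common Lipschitz constant. Moreover, $\|h_\delta-h_0\|=O(\delta^2)$ and $\|\nabla h_\delta-\nabla h_0\|=O(\delta)$.*

(b) *The function $h_0$ is positively homogeneous of degree two, and $\nabla_vh_\delta(w)=0$ only when $(w,\delta)=0$.*

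(c) *The map $\Phi$ is directionally differentiable. There is $c>0$ such that, for every $w$ and every unit vector $\lambda\in R^3$, some unit vector $Y$ satisfies $\langle\lambda,\Phi'(w;Y)\rangle\le-c$.*

*Proof.* *Step 1. A submersion onto the sphere.* Identify $R^4$ with $\mathbb C^2$, and put $q(\tau):=\tau_1+1/\tau_2$. This is a holomorphic submersion to the Riemann sphere. Near $\tau_2=0$, use the chart $1/q=\tau_2/(1+\tau_1\tau_2)$.

Identify the Riemann sphere stereographically with $S^2$, taking $\infty$ to $e_1=(1,0,0)$ and the circle $|q|=3/\sqrt2$ to the equator $e_1^\perp\cap S^2$. Call the resulting map $E_0$.

Every fiber of $E_0$ is connected and unbounded. It also contains a point with $|\tau|^2\le2$: take $\tau_1=0$ if $|q|\ge1$, and otherwise take $1/\tau_2$ to be a unit complex number nearest to $q$. Hence $E_0$ maps the sphere $|\tau|^2=10$ onto $S^2$.

On a fiber with finite $q$, put $\varsigma=1/\tau_2$. Then $|\tau|^2=|q-\varsigma|^2+|\varsigma|^{-2}$, and this function is critical exactly when $\tau_1=-\varsigma|\varsigma|^{-4}$. On the fiber $q=\infty$, the only critical point is $0$. The fibers are therefore tangent to the sphere $|\tau|^2=10$ exactly along the circle

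$$
\mathcal S:=\{(-4\varsigma,1/\varsigma):|\varsigma|^2=1/2\}.
$$

On $\mathcal S$ we have $q=-3\varsigma$ and $Dq(\tau)\tau=\frac53q$. Thus $E_0$ maps $\mathcal S$ diffeomorphically onto the equator, and $DE_0(\tau)\tau$ is a positive multiple of $e_1$ there.

Set

$$
E(\tau):=(1+|\tau|^2/10)E_0(\tau),\qquad W(\tau):=E(\tau)-DE(\tau)\tau .
$$

Then $E(0)=W(0)=e_1$, $DW(0)=0$, and $DE(0)$ has range $e_1^\perp$. On $\mathcal S$,

$$
W=-\ell e_1,\qquad \ell:=\langle e_1,DE(\tau)\tau\rangle>0. \tag{11}
$$

*Step 2. A homogeneous function.* Let $\beta$ be a smooth nonincreasing function that equals $1$ near $0$ and vanishes on $[1,\infty)$. For small $s>0$ and large $j$, to be fixed below, put

$$
J:=\operatorname{diag}(1,s^3,s^3),\qquad \alpha_0(\sigma):=\beta(\sigma/s^4),\qquad \alpha:=\alpha_0+(1-\alpha_0)\frac{10-\sigma}{10+j(10-\sigma)} .
$$

Define $\vartheta$ on $[0,10)$ by $\vartheta(0)=1$ and $\vartheta'/\vartheta=(\alpha-1)/(\sigma\alpha)$. It is positive and nonincreasing. Near $10$ it is a positive multiple of $(10-\sigma)\sigma^{-j}$, so it extends smoothly with a simple zero at $10$.

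Let $\Lambda(v,t,\delta)$ be the gauge of the star-shaped body

$$
\{(v,t,\delta):\ |Jv|^2+\delta^2\le\vartheta(|t|^2),\ |t|^2\le10\}.
$$

Rays cross its boundary transversally, since $\vartheta-\sigma\vartheta'>0$. Hence $\Lambda$ is smooth away from the origin. Put

$$
g(v,t,\delta):=\Lambda\,\langle v,E(t/\Lambda)\rangle,\qquad g(0):=0 .
$$

Write $\tau=t/\Lambda$, $\rho^2=|Jv|^2+\delta^2$, and $\hat v=Jv/\rho\in B$. Differentiating $\rho^2=\Lambda^2\vartheta(|\tau|^2)$ gives $\nabla_v\Lambda=\alpha(|\tau|^2)\Lambda J^2v/\rho^2$. Therefore

$$
\nabla_vg=\Lambda\,\mathcal E_\alpha(\tau,\hat v),\qquad \mathcal E_\alpha:=E(\tau)+\alpha(|\tau|^2)\langle\hat v,J^{-1}W(\tau)\rangle J\hat v . \tag{12}
$$

If $\rho=0$, then $|\tau|^2=10$ and $\alpha=0$, and (12) holds with any $\hat v$.

*Step 3. Choice of $s$ and $j$.* We arrange that, for all $|\tau|^2\le10$ and $|\hat v|\le1$,

$$
\mathcal E_\alpha\ne0,\qquad \operatorname{span}\{\mathcal E_\alpha\}+\operatorname{range}D_\tau\mathcal E_\alpha=R^3. \tag{13}
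$$

First consider $\alpha_0$ in place of $\alpha$. For $|\tau|\ge s^2$, (13) holds because $E_0$ is a submersion. For $|\tau|\le s^2$, substitute $\tau=s^2\tilde\tau$ and multiply the last two components of $\mathcal E_{\alpha_0}$ by $s^{-2}$.

As functions of $\tilde\tau\in B$, we have $J^{-1}W=e_1+O(s)$ in $C^1$. The rescaled map therefore converges in $C^1$, uniformly in $\hat v$, to

$$
\big(1+\beta(|\tilde\tau|^2)\hat v_1^2\big)e_1+DE(0)\tilde\tau .
$$

This limit does not vanish. A vector $\lambda$ orthogonal to it and to the range of its derivative satisfies

$$
\lambda_1\big(1+\beta\hat v_1^2-2\beta'\hat v_1^2|\tilde\tau|^2\big)=0.
$$

Hence $\lambda_1=0$, and then $DE(0)^\top\lambda=0$ gives $\lambda=0$. So (13) holds for $\alpha_0$ when $s$ is small. Fix such an $s$.

As $j\to\infty$, we have $\alpha\to\alpha_0$ uniformly, and in $C^1$ on compact subsets of $[0,10)$. Near $10$ we have $-1/10\le\alpha'\le0$. Thus $\mathcal E_\alpha\ne0$ for large $j$.

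Suppose that the second condition in (13) fails for infinitely many $j$. Passing to a limit gives a point with $|\tau|^2=10$, a unit vector $\lambda\perp E(\tau)$, and a number $\theta\ge0$ such that

$$
DE(\tau)^\top\lambda=\theta\,\langle\hat v,J^{-1}W\rangle\langle J\hat v,\lambda\rangle\,\tau .
$$

The left side is nonzero because $E_0$ is a submersion. Hence $\tau\in\mathcal S$. Moreover, $\lambda$ is orthogonal to $E(\tau)$ and to the tangent of the equator, so $\lambda=\pm e_1$. Taking the inner product with $\tau$ and using (11) gives $\ell(1+\theta\hat v_1^2)=0$, a contradiction. Fix $j$ for which (13) holds.

*Step 4. The remaining critical points.* Set $\delta=0$ and $\Phi_0:=\nabla_vg$. By (12) and (13), $D\Phi_0$ is surjective where $v\ne0$, since $\Lambda$ and $\tau$ can be varied there with $\hat v$ fixed.

The map $\Phi_0$ is even in $v$, and $\Phi_0(0,t)=2\Lambda E_0(t/\Lambda)$ with $\Lambda=|t|/\sqrt{10}$. By Step 1, the critical set of $\Phi_0$ on $\{\Lambda=1\}$ is $\mathcal S':=\{0\}\times\mathcal S$. On this set, $D\Phi_0$ has range $e_1^\perp$.

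Let $\mathcal H$ be the Hessian of the first component of $\Phi_0$ at a point of $\mathcal S'$. We exhibit two directions in $\ker D\Phi_0$ on which it has opposite signs.

Along $v=ae_1$ with $t$ fixed, we have $\Lambda=1+c_1a^2+o(a^2)$ with $c_1>0$. By (11), $g=-\ell c_1a^3+o(a^3)$. Thus $X_-:=(e_1,0)$ lies in $\ker D\Phi_0$ and satisfies $\mathcal H(X_-,X_-)<0$.

Next, keep $v=0$ and $q$ fixed, and replace $\varsigma$ by $\varsigma e^{ia}$. Along this curve, $|t|^2=7+3\cos a$. The first component of $\Phi_0$ equals $-\ell(\Lambda-1)+o(a^2)$. The tangent vector $X_+$ therefore lies in $\ker D\Phi_0$ and satisfies $\mathcal H(X_+,X_+)>0$.

Evenness in $v$ gives $\mathcal H(X_-,X_+)=0$. Rescale by positive factors so that $\mathcal H(X_\pm,X_\pm)=\pm1$, and put

$$
Y_1:=2X_-+X_+,\qquad Y_2:=X_-+2X_+ .
$$

The last two rows of $D\Phi_0$ are independent near $\mathcal S'$. We may therefore extend $Y_1,Y_2$ to smooth fields in their common kernel, homogeneous of degree zero, on a conic neighborhood of $\mathcal S'$. Then $D\Phi_0Y_i=b_ie_1$ for smooth functions $b_i$.

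On $\mathcal S'$ we have $b_i=0$ and $Db_i=\mathcal H(Y_i,\cdot)$. In particular,

$$
Db_1Y_1=-3,\qquad Db_2Y_2=3,\qquad Db_1Y_2=Db_2Y_1=0,\qquad \partial_{v_1}b_i<0. \tag{14}
$$

*Step 5. Adding two kinks.* Let $\chi$ be a smooth cutoff, homogeneous of degree zero, supported in this neighborhood and equal to $1$ near $\mathcal S'$. Define

$$
g_1(w):=\tfrac12\Lambda(w,0)^2\chi(w)\big(b_1|b_1|-b_2|b_2|\big),\qquad h_\delta(w):=g(w,\delta)+\varepsilon g_1(w).
$$

The functions $g$ and $g_1$ are homogeneous of degree two and have globally Lipschitz gradients. Since $g$ is even in $\delta$, part (a) follows. By (12), (13), and compactness, $|\nabla_vg|\ge c_2|(w,\delta)|$ for some $c_2>0$. This gives (b) for small $\varepsilon>0$.

The map $\Phi_1:=\nabla_vg_1$ is directionally differentiable. Near $\mathcal S'$ on $\{\Lambda=1\}$, for bounded $Y$,

$$
\Phi_1'(w;Y)=|b_1|'(w;Y)\nabla_vb_1-|b_2|'(w;Y)\nabla_vb_2+O(|b_1|+|b_2|).
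$$

Use the convention $\operatorname{sgn}0=1$. For $\lambda$ near $e_1$, take $Y=-(\operatorname{sgn}b_1)Y_1$. For $\lambda$ near $-e_1$, take $Y=(\operatorname{sgn}b_2)Y_2$.

In both cases $\langle\lambda,D\Phi_0Y\rangle\le0$. By (14), $\langle\lambda,\Phi_1'(w;Y)\rangle$ is close to $3\partial_{v_1}b_1$ in the first case and to $3\partial_{v_1}b_2$ in the second. Both numbers are negative. Hence (c) holds on a neighborhood of $\mathcal S'\times\{\pm e_1\}$ in $\{\Lambda=1\}\times S^2$, and this neighborhood does not depend on $\varepsilon$.

Outside that neighborhood, $|D\Phi_0^\top\lambda|$ is bounded below by a positive constant. For small $\varepsilon$, homogeneity therefore gives (c) at all $w\ne0$.

At $w=0$ we have $\Phi'(0;Y)=\Phi(Y)$. By Step 1 there is $t$ with $|t|^2=10$ and $\Phi_0(0,t)=-2\lambda$. For small $\varepsilon$, the direction $(0,t)/\sqrt{10}$ completes the proof. ∎

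**Theorem 4.2.** *There is an instance of* (OPVIC) *satisfying* (BA), *with $n=m=8$, $f=0$, $F(x,y)=y-x$, four affine equality constraints, and no inequality constraints, such that:*

(i) *the feasible set is a single point $\bar z$, and $M^0(\bar z)=\{0\}$;*

(ii) *there are closed convex sets $\Omega_\delta$, converging to $\Omega$ in the Hausdorff distance, for which the problem is infeasible;*

(iii) *with $\Omega$ unchanged, there are continuous functions $q_\delta$ with $\|q_\delta\|\to0$ such that the constraint $H=q_\delta$ makes the problem infeasible.*

*Proof.* Choose $A$ so large that all the functions $\psi_\delta:=h_\delta+\frac A2|w|^2$ are convex. Let $\Omega_\delta:=\operatorname{epi}\psi_\delta$ and $\Omega:=\Omega_0$. Write $y=(v,t,y_8)$ and $\nu:=x-y=(\nu_v,\nu_t,\nu_8)$, and put

$$
H(x,y):=(\nu_v-Av,\ \nu_8+1).
$$

Let $\bar y=0$ and $\bar x=(0,0,-1)$, and let $C$ be the unit ball centered at $\bar z$.

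The conditions $\nu\in N_{\Omega_\delta}(y)$ and $\nu_8=-1$ mean that $y_8=\psi_\delta(w)$ and $\nu=(\nabla\psi_\delta(w),-1)$. The remaining equations then read $\nabla_vh_\delta(w)=0$. Parts (a) and (b) of Lemma 4.1 give (ii) and the uniqueness in (i). For (iii), take $q_\delta=(\Phi-\nabla_vh_\delta,\,0)$.

Consider an abnormal CD multiplier, and write $\beta=(\beta',\beta_0)\in R^3\times R$. The equation $\nabla L_\mu=0$ gives $\eta=(\beta',0,\beta_0)$ and $\xi=(A\beta',0,0)$.

Near the reference point, $\Gamma$ has the bi-Lipschitz, directionally differentiable parametrization

$$
(w,s)\mapsto(w,\psi_0(w),s\nabla\psi_0(w),-s).
$$

Its inner product with $\zeta_\mu$ is

$$
\varphi(w,s)=-s\langle\beta',\Phi(w)\rangle+(1-s)A\langle\beta',v\rangle+\beta_0s .
$$

Since $\zeta_\mu$ is a limit of regular normals, there are points $(w_i,s_i)\to(0,1)$ at which the derivatives of $\varphi$ in all unit directions are at most $o(1)$. The two directions of the $s$-axis give $\beta_0=0$. Lemma 4.1(c) gives $c|\beta'|\le o(1)$. Hence $\mu=0$. ∎

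In this example $V$ vanishes on a neighborhood of $0$ in $R^k$, yet it equals $+\infty$ at arbitrarily small continuous perturbations. Thus $\overline M^\lambda$ cannot be replaced by $M^\lambda$ in Theorem 3.5.

## 5. Applications

### 5.1. Complementarity constraints

Let $\Omega=R^m_+$. By [14, Lemma 3.2], the set $D^*N_\Omega(\bar y,-F(\bar z))(\eta)$ is a product of sets of the form $\emptyset$, $\{0\}$, $R_-$, or $R$. It also contains the corresponding set for every $\eta'$ sufficiently close to $\eta$. Therefore $N^h=N$, and we obtain the following result.

**Corollary 5.1.** *Assume* (BA), $\Omega=R^m_+$, *and $M^0(\Sigma)=\{0\}$. Then Theorem 3.5 holds with the CD multipliers. If the solution is unique, the conclusion of Corollary 3.6 holds as well.*

For this $\Omega$, the proof of Lemma 3.3 uses only CD multipliers with $\eta_i\le0$ on the biactive indices. These form one branch of the piecewise M-stationarity conditions of Wang and Biegler [20].

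### 5.2. Approximations of the variational inequality

Suppose that $\operatorname{int}\Omega\ne\emptyset$. A *$\vartheta$-barrier* is a closed convex function $b$, with domain $\operatorname{int}\Omega$ and differentiable there, such that $\langle\nabla b(y),y'-y\rangle\le\vartheta$ for all $y\in\operatorname{int}\Omega$ and $y'\in\Omega$. The logarithmic barrier of $\vartheta$ strictly feasible smooth convex inequalities is an example.

**Corollary 5.2.** *Under the assumptions of Theorem 3.5 or Theorem 3.7, let $\kappa$ be as in that theorem.*

(i) *If $b$ is a $\vartheta$-barrier and $N_\Omega$ is replaced by $t\nabla b$, then for small $t>0$ the problem is feasible and its value changes by at most $\kappa\sqrt{\vartheta t}$.*

(ii) *If $\Omega$ is replaced by a closed convex set $\Omega'$ at a small Hausdorff distance $t$, then the problem is feasible and its value changes by $O(\sqrt t)$.*

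*Proof.* Let $y=P_\Omega(u)$ and $y'=(I+T)^{-1}(u)$, where $T=t\partial b$ or $T=N_{\Omega'}$. The perturbation (2) satisfies

$$
|e(u)|^2=\langle u-y,y'-y\rangle+\langle u-y',y-y'\rangle .
$$

In case (i) the right side is at most $\vartheta t$. In case (ii) it is at most $t(|u-y|+|u-y'|)$. Apply (1). ∎

*Example.* The example in [14] minimizes $-y$ subject to $x=y$, $x\ge0$, $y\ge0$, and $xy=0$. Take $C$ to be the unit ball. There is no nonzero abnormal CD multiplier. The logarithmic barrier replaces $xy=0$ by $xy=t$ and changes the value from $0$ to $-\sqrt t$. Thus the exponent in (i) cannot be improved.

### 5.3. Bilevel programming problems

Suppose that the follower minimizes $g(x,\cdot)$ over $\Omega$, where $g$ is $C^2$ and convex in $y$. The optimistic bilevel problem is then (OPVIC) with $F=\nabla_yg$. The follower's response need not be unique.

**Corollary 5.3.** *Suppose that this problem satisfies the assumptions of Theorem 3.5 or Theorem 3.7. Let $\tilde g$ be $C^1$ and convex in $y$, with $|\tilde g-g|\le t$ on $C+B$. For small $t>0$, the bilevel problem with follower's objective $\tilde g$ is feasible, and its value differs from $V(0)$ by $O(\sqrt t)$, uniformly in $\tilde g$.*

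*Proof.* For $z\in C$ and a unit vector $h$, convexity gives

$$
\sqrt t\,\langle\nabla_y\tilde g(z),h\rangle\le\tilde g(x,y+\sqrt t\,h)-\tilde g(z)\le\sqrt t\,\langle\nabla_yg(z),h\rangle+O(t).
$$

Thus $r:=\nabla_yg-\nabla_y\tilde g$ is continuous and $\|r\|=O(\sqrt t)$. Apply (1). ∎
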